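# A Sharp Local-Tilt Threshold for Weighted Model Counting and Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

With a SAT solver and a black-box weight function, weighted model counting and sampling take time proportional to the *tilt*, the largest ratio between the weights of two satisfying assignments. For a product of many factors, the tilt is usually exponential. We consider products of positive black-box factors of arbitrary arity, with known scopes and known bounds on their values. We replace the tilt by the *local tilt*: the largest product of the max/min bounds of the factors that contain any one variable.

Every nontrivial class of formulas that is closed under disjoint conjunction and fixing variables has a sharp threshold in the local tilt. Below the threshold, approximate counting and sampling take polynomial time with an NP-oracle that never sees the factors. At every fixed local tilt above it, approximate counting has query complexity $2^{\Theta(\sqrt n)}$ for polynomially many factors, and it is NP-hard for explicit factors of bounded arity. A variance inequality for the unweighted formulas determines the logarithm of the threshold to within a factor of $2.07$. Without constraints, the threshold is at least $e$, whatever the arities, and Glauber dynamics is rapidly mixing at every fixed local tilt below it.

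## 1 Introduction

Weighted model counting asks for the total weight of the assignments that satisfy a formula. Weighted sampling asks for one such assignment, drawn with probability proportional to its weight. Probabilistic inference and constrained-random verification both reduce to these tasks. Their unweighted versions can be approximated in polynomial time with a SAT solver. It is therefore natural to ask when weights can be added without making the solver reason about them.

Chakraborty, Fremont, Meel, Seshia and Vardi (2014) gave one answer. Their algorithms pass only the formula and unweighted side constraints to the solver, and evaluate the weight as a black box. The running time is linear in the tilt $\rho$. They argued that $\rho$ should be small when conditional probabilities come from human experts, who seldom supply extreme values. That argument, however, bounds each factor separately, and the bounds multiply. In the benchmarks of Dudek, Fried and Meel (2020), the available bound on the tilt is never below $2^{66}$.

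What moderate factors do control is local. Suppose that the values of factor $j$ differ by a ratio of at most $e^{r_j}$, and put

$$K=\max_i\sum_{j:\ \text{factor } j \text{ contains variable } i} r_j .$$

We call $e^K$ the *local tilt*. The tilt can be $e^{\Omega(n)}$ while $K$ is a small constant. A factor may depend on any number of variables, so it cannot in general be tabulated and handed to the solver. For which formulas, and for which $K$, are counting and sampling possible in polynomial time?

We answer this question for factors with known scopes and known bounds. To each formula $F$ we attach a *margin* $\theta(F)\in[1/n,1]$. It measures how nearly variances add across blocks of variables when a satisfying assignment is chosen uniformly. Let $\mathcal F$ be a class of satisfiable formulas that is closed under disjoint conjunction and fixing variables, and in which some formula has two solutions. Let $\theta(\mathcal F)$ be the infimum of its margins. We prove that there is a number $K^*$, with

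$$\theta(\mathcal F)\ \le\ K^*\ \le\ \sqrt{\pi e/2}\;\theta(\mathcal F),$$

that has the following properties.

1. For fixed $K<K^*$, approximate counting and sampling take polynomial time with an NP-oracle. A sample within total variation distance $\varepsilon$ needs $O(\log(\rho/\varepsilon))$ calls to an *unweighted* sampler.
2. For fixed $K>K^*$ and polynomially many factors, $2^{\Theta(\sqrt n)}$ factor queries are necessary and sufficient for approximate counting. The lower bound allows unlimited computation.
3. For fixed $K>K^*$, approximate counting is NP-hard even when the factors are explicit tables of bounded size.

The threshold is sharp, but we locate it only to within the stated factor, and we make no claim at $K=K^*$. It is positive for unconstrained variables, one-hot encodings and matchings in bounded-degree graphs. It is zero for the class of all formulas.

## 2 Notation and Preliminaries

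Let $F$ be a satisfiable CNF formula on $x_1,\dots,x_n$, and let $R_F$ be its set of witnesses. For $B\subseteq[n]$, the restriction of $x$ to $B$ is $x_B$. A *pinning* of a distribution $\mu$ is the distribution $\mu^\tau$ obtained by conditioning on a partial assignment $\tau$ of positive probability. The empty assignment is allowed.

A *factored weight* is a function

$$w(x)=\prod_{j=1}^m w_j(x_{S_j}),\qquad 1\le w_j\le e^{r_j}.$$

Any factor with known positive lower and upper bounds can be scaled to this form. The nonempty scopes $S_j$ and the numbers $r_j$ are part of the input. A *query* returns the value of one factor at one point. The weight is *$K$-local* if $\sum_{j:\,i\in S_j}r_j\le K$ for every $i$. Its tilt $\rho$ then satisfies $\ln\rho\le\sum_j r_j\le Kn$. For a set $A$ of factors, put $V(A)=\bigcup_{j\in A}S_j$.

We write $\mu_0$ for a base distribution on $\{0,1\}^n$. It is uniform on $R_F$ unless stated otherwise. For $0\le t\le1$, let

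$$\mu_t(x)\propto\mu_0(x)\,w(x)^t .$$

The goals are to sample from $\mu_1$ and to estimate $w(R_F)=\sum_{x\in R_F}w(x)$. An *$(\varepsilon,\delta)$-approximation* is correct to within a factor $1+\varepsilon$ with probability at least $1-\delta$, where $0<\varepsilon\le1$. Arithmetic on factor values and tosses of biased coins have unit cost. For rational inputs, polynomial precision suffices.

A *packing* is a finite family of blocks $B_a\subseteq[n]$ with weights $\alpha_a\ge0$ such that $\sum_{a:\,i\in B_a}\alpha_a\le1$ for every $i$. Let $c(\mu)$ be the least $c\ge0$ such that

$$\sum_a\alpha_a\operatorname{Var}_\mu\big(\mathsf E_\mu[g\mid x_{B_a}]\big)\le c\operatorname{Var}_\mu(g)\tag{1}$$

for every packing and every real function $g$. The nonempty blocks have total weight at most $n$, so $c(\mu)\le n$. Define

$$C(\mu)=\max\Big\{1,\ \max_\tau c(\mu^\tau)\Big\},\qquad \theta(\mu)=1/C(\mu).$$

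We call $\theta(\mu)$ the *margin* of $\mu$, and write $\theta(F)$ for the margin of the uniform distribution on $R_F$. Throughout,

$$\beta=\sqrt{\pi e/2}<2.07 .$$

We use two standard facts about a set of polynomial-time verifiable witnesses. With an NP-oracle, its size can be $(\varepsilon,\delta)$-approximated in polynomial time (Stockmeyer 1983; Jerrum, Valiant and Vazirani 1986). With the same oracle, an exactly uniform witness can be generated in expected polynomial time (Bellare, Goldreich and Petrank 2000).

## 3 Related Work

One line of work avoids the tilt by showing the weights to the solver. This includes the white-box algorithm of Chakraborty et al. (2014) and the reductions to unweighted counting of Chakraborty, Fried, Meel and Vardi (2015) and Dudek, Fried and Meel (2020). These methods need a description of the weights. For Bayesian networks, the bounded-variance algorithm of Dagum and Luby (1997) uses moderate conditional probabilities, but its cost grows with a product over all observed variables.

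A second line gives local conditions for tractability. For arbitrary factors of arity $d$, the conditions we know of weaken as $d$ grows.

- Dobrushin's condition, in the form given by Simon (1979), allows $K$ of order $1/d$.
- Barvinok (2024) obtains a zero-free region that allows $K$ of order $1/\sqrt d$ for factors of equal strength. His hypothesis bounds only single-variable changes, so it also covers factors that ours does not.
- Anari, Jain, Koehler, Pham and Vuong (2024) require the Hessian of $\ln w$ to have small operator norm. A single parity factor of ratio $e^r$ has norm $r(d-1)/2$.

Our condition does not involve the arity, and it allows hard constraints. It can be viewed as a local version of the bounded-perturbation principle of Holley and Stroock (1987).

Sharp computational thresholds are known for particular pairwise models, notably the hard-core model (Weitz 2006; Sly 2010; Sly and Sun 2014). Our NP-hardness proof follows their plan of reducing from MAX-CUT with gadgets that have competing phases. The new step is to build such a gadget from any distribution with a small margin.

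Several other ingredients are borrowed. Inequality (1) is a variance form of Shearer's inequality. Its product case appears in Madiman and Barron (2007), and the related duality for entropy in Carlen and Cordero-Erausquin (2009). For singleton blocks it is essentially spectral independence (Anari, Liu and Oveis Gharan 2020). Our Markov chain uses the auxiliary variables of Swendsen and Wang (1987) and Edwards and Sokal (1988). Tracking variance under gradual conditioning follows Chen, Feng, Yin and Zhang (2021) and Chen and Eldan (2022). Self-improving bounds of a similar shape occur in trickle-down arguments (Anari, Koehler and Vuong 2024).

## 4 Algorithm

The algorithms rest on a stability property of the margin. All proofs are in the appendix.

**Theorem 1.** *For every base distribution $\mu_0$ and every $K$-local weight,*
$$|\theta(\mu_1)-\theta(\mu_0)|\le K .$$

In particular, $\theta(\mu_t)$ is continuous in $t$. Define

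$$\lambda=\exp\Big(-K\int_0^1\frac{dt}{\theta(\mu_t)}\Big).\tag{2}$$

Theorem 1 gives $\theta(\mu_t)\ge\theta(\mu_0)-tK$. Hence

$$K<\theta(\mu_0)\quad\Longrightarrow\quad\lambda\ \ge\ 1-K/\theta(\mu_0).\tag{3}$$

The algorithms may use any lower bound on $\lambda$ and any upper bound on $\rho$.

### 4.1 FreezeGen Algorithm

Each factor tosses a coin to decide whether to freeze its variables. The remaining variables are then redrawn with all weights ignored.

> **Algorithm 1: FreezeGen$(F,w,T)$**
>
> 1. Draw $x$ from $\mu_0$.
> 2. Repeat $T$ times:
>    - Form $A$ by including each $j$ independently with probability $1-1/w_j(x_{S_j})$.
>    - Redraw $x$ from $\mu_0$, conditioned on keeping $x_{V(A)}$ unchanged.
> 3. Return $x$.

One iteration makes $m$ queries. It also makes one call to a uniform generator, on $F$ together with some unit clauses.

**Theorem 2.** *For every base distribution $\mu_0$ and every $K$-local weight, an iteration of FreezeGen is reversible with respect to $\mu_1$, and its nontrivial eigenvalues lie in $[0,1-\lambda]$. Consequently:*

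*(a) If $T\ge\lambda^{-1}\ln(\rho/\varepsilon)$, the output is within total variation distance $\varepsilon$ of $\mu_1$.*

*(b) If $\mu_0$ is uniform on $R_F$ and $T\ge\lambda^{-1}(n+\ln(2\rho/\varepsilon))$, every witness $y$ is returned with probability within a factor $1+\varepsilon$ of $\mu_1(y)$.*

### 4.2 FreezeMC Algorithm

The counter introduces the weight gradually.

> **Algorithm 2: FreezeMC$(F,w,\varepsilon,\delta)$**
>
> 1. Compute an $(\varepsilon/4,\delta/2)$-approximation $U$ of $|R_F|$.
> 2. Set $L=\max\{1,\lceil\sum_jr_j\rceil\}$.
> 3. For $k=0,\dots,L-1$:
>    - Run FreezeGen on $w^{k/L}$ independently $O(L^2\varepsilon^{-2}\log(2L/\delta))$ times, with total variation error $\varepsilon/(32L)$.
>    - Let $U_k$ be the average of $w^{1/L}$ over the outputs.
> 4. Return $U\prod_kU_k$.

**Theorem 3.** *FreezeMC returns an $(\varepsilon,\delta)$-approximation of $w(R_F)$. Relative to an NP-oracle, its expected running time is polynomial in $|F|$, $n$, $m$, $K$, $1/\lambda$, $1/\varepsilon$ and $\log(1/\delta)$. The oracle is used only for unweighted counting and sampling on $F$ with added unit clauses.*

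By (3), both algorithms run in polynomial time for any formula with $\theta(F)-K\ge1/\mathrm{poly}(n)$.

### 4.3 Bounding the Margin

**Lemma 1.**

*(a) Inequality (1) holds for all packings and all $g$ if and only if*
$$\operatorname{Var}_\mu\Big(\sum_a\alpha_ag_a\Big)\le c\sum_a\alpha_a\operatorname{Var}_\mu(g_a)\tag{4}$$
*for all packings and all functions $g_a$ of $x_{B_a}$.*

*(b) $\theta(\mu\otimes\mu')=\min\{\theta(\mu),\theta(\mu')\}$.*

*(c) Let $b\ge1$. Suppose that, for any two feasible assignments $\tau,\tau'$ to the same variables, $\mu^\tau$ and $\mu^{\tau'}$ can be coupled at expected Hamming distance at most $b\,d_H(\tau,\tau')$. Then $\theta(\mu)\ge1/b$.*

By (b), product distributions have margin $1$, and disjoint constraints on at most $b$ variables each have margin at least $1/b$. The constraint that $b$ variables are all equal attains this bound.

By (b) and (c), disjoint exactly-one constraints of any size have margin at least $1/2$. For matchings in graphs of bounded degree, Chen and Gu (2024) bound the coupling distance by a constant when one pinned edge changes. Subsets of matchings are matchings, so these couplings can be composed to give the hypothesis of (c).

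Arbitrary literal weights on unconstrained variables can be placed in $\mu_0$. The margin remains $1$, and both algorithms then run without an oracle for every fixed $K<1$.

## 5 The Threshold

Call a class $\mathcal F$ of satisfiable formulas *closed* if:

- it is closed under renaming variables and under conjunction of formulas on disjoint variables;
- it is closed under adding unit clauses that preserve satisfiability;
- some member has at least two witnesses.

Let $\theta_{\mathcal F}(K)$ be the infimum of $\theta(\mu_1)$ over all $F\in\mathcal F$ and all $K$-local weights. This function is nonincreasing, and $\theta_{\mathcal F}(0)=\theta(\mathcal F)$. Put

$$K^*=\sup\big(\{0\}\cup\{K:\theta_{\mathcal F}(K)>0\}\big).$$

Theorem 1 says that a weight needs $K$ at least as large as the margin in order to destroy it. The next theorem shows that, on many copies of a formula, a constant multiple of the margin is enough.

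**Theorem 4.** *For every closed class, $K^*$ is finite, and for $0\le K\le K^*$,*
$$\theta_{\mathcal F}(K)\ \le\ K^*-K\ \le\ \beta\,\theta_{\mathcal F}(K).$$
*In particular, $\theta(\mathcal F)\le K^*\le\beta\,\theta(\mathcal F)$.*

By Lemma 1(b), the closed class generated by a single formula $F$ with at least two witnesses has margin $\theta(F)$. Its threshold therefore lies between $\theta(F)$ and $\beta\,\theta(F)$.

**Theorem 5.** *Let $\mathcal F$ be a closed class, and consider $K$-local weights on its members.*

*(a) If $K<K^*$, then $\lambda\ge(1-K/K^*)^\beta$. Thus, for fixed $K$, FreezeGen and FreezeMC run in expected polynomial time relative to an NP-oracle.*

*(b) For fixed $K>K^*$, every algorithm that estimates $w(R_F)$ within a factor $2$ with probability at least $2/3$ needs $2^{\Omega(\sqrt n)}$ queries on instances with at most $n$ variables and $\mathrm{poly}(n)$ factors. This holds with unlimited computation.*

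*(c) For every $K$ and every formula, an $(\varepsilon,\delta)$-approximation can be computed with an NP-oracle in expected time $2^{O(\sqrt{Kn})}\,\mathrm{poly}(|F|,n,m,1/\varepsilon,\log(1/\delta))$.*

Let $K^*_0$ be the threshold for unconstrained variables, that is, for formulas with only unit clauses. Theorem 4 gives $1\le K^*_0\le\beta$. In this case neither an oracle nor knowledge of the factors is needed.

**Corollary 1.** *Suppose that $w$ on $\{0,1\}^n$ has some $K$-local factorization with $K<K_0^*$. Then Glauber dynamics, which repeatedly redraws one random variable given the others, has spectral gap at least $(1-K/K_0^*)^\beta/n$. For fixed $K<K_0^*$, there is a fully polynomial randomized approximation scheme (FPRAS) for $\sum_xw(x)$ that uses only evaluations of $w$.*

## 6 White-Box Weight Functions

The lower bound in Theorem 5 hides information in factors of large arity. One might hope that small explicit factors would move the threshold. They do not.

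**Theorem 6.** *Let $\mathcal F$ be a closed class and fix $K>K^*$. There is a constant $\kappa>0$ such that approximating $w(R_F)$ within a factor $e^{\kappa n}$ is NP-hard for $K$-local weights given as rational tables. This holds when the factors have bounded arity, each variable occurs in a bounded number of factors, and $F$ consists of disjoint copies of one fixed member of $\mathcal F$.*

Suppose that unweighted counting and sampling for $\mathcal F$ take polynomial time, as they do for unconstrained variables and one-hot encodings. Then the weighted problem has an FPRAS for every fixed $K<K^*$. It has none for any $K>K^*$ unless $\mathsf{RP}=\mathsf{NP}$.

## 7 Conclusion

For factored black-box weights on a closed class of formulas, the local tilt determines whether an unweighted solver suffices in polynomial time, except possibly at the threshold itself. The margin of the formulas controls both the algorithm and the lower bounds.

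Three questions remain open. The first is the exact value of $K_0^*$. The second is whether Theorem 1 has an analogue for entropy, which could improve the mixing bounds. The third is how FreezeGen performs with practical SAT samplers, which we have not tested.

## References

Anari, N.; Jain, V.; Koehler, F.; Pham, H. T.; and Vuong, T.-D. 2024. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*. arXiv:2307.10466.

Anari, N.; Koehler, F.; and Vuong, T.-D. 2024. Trickle-down in localization schemes and applications. *STOC*.

Anari, N.; Liu, K.; and Oveis Gharan, S. 2020. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.

Barvinok, A. 2024. On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179.

Bellare, M.; Goldreich, O.; and Petrank, E. 2000. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation* 163.

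Berman, P., and Karpinski, M. 1999. On some tighter inapproximability results. *ICALP*.

Caputo, P., and Salez, J. 2024. Entropy factorization via curvature. arXiv:2407.13457.

Carlen, E., and Cordero-Erausquin, D. 2009. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA* 19.

Chakraborty, S.; Fremont, D. J.; Meel, K. S.; Seshia, S. A.; and Vardi, M. Y. 2014. Distribution-aware sampling and weighted model counting for SAT. *AAAI*. arXiv:1404.2984.

Chakraborty, S.; Fried, D.; Meel, K. S.; and Vardi, M. Y. 2015. From weighted to unweighted model counting. *IJCAI*.

Chen, X.; Feng, W.; Yin, Y.; and Zhang, X. 2021. Rapid mixing of Glauber dynamics via spectral independence for all degrees. *FOCS*. arXiv:2105.15005.

Chen, Y., and Eldan, R. 2022. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*. arXiv:2203.04163.

Chen, Z., and Gu, Y. 2024. Fast sampling of $b$-matchings and $b$-edge covers. *SODA*.

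Dagum, P., and Luby, M. 1997. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence* 93.

Dudek, J. M.; Fried, D.; and Meel, K. S. 2020. Taming discrete integration via the boon of dimensionality. *NeurIPS*. arXiv:2010.10724.

Edwards, R. G., and Sokal, A. D. 1988. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D* 38.

Holley, R., and Stroock, D. 1987. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics* 46.

Jerrum, M.; Valiant, L.; and Vazirani, V. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

Madiman, M., and Barron, A. 2007. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory* 53.

Simon, B. 1979. A remark on Dobrushin's uniqueness theorem. *Communications in Mathematical Physics* 68.

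Sly, A. 2010. Computational transition at the uniqueness threshold. *FOCS*.

Sly, A., and Sun, N. 2014. Counting in two-spin models on $d$-regular graphs. *Annals of Probability* 42.

Stockmeyer, L. 1983. The complexity of approximate counting. *STOC*.

Swendsen, R. H., and Wang, J.-S. 1987. Nonuniversal critical dynamics in Monte Carlo simulations. *Physical Review Letters* 58.

Weitz, D. 2006. Counting independent sets up to the tree threshold. *STOC*.

# APPENDIX

## A Analysis of the Margin

**Proof of Lemma 1.** (a) Assume (1), and let $G=\sum_a\alpha_ag_a$. By Cauchy–Schwarz,

$$\operatorname{Var}G=\sum_a\alpha_a\operatorname{Cov}\big(g_a,\mathsf E[G\mid x_{B_a}]\big)\le\Big(\sum_a\alpha_a\operatorname{Var}g_a\Big)^{1/2}(c\operatorname{Var}G)^{1/2},$$

which gives (4). Conversely, assume (4). Take $g_a=\mathsf E[g\mid x_{B_a}]$, and let $D$ be the left side of (1). Then

$$D=\operatorname{Cov}\Big(g,\sum_a\alpha_ag_a\Big)\le(cD\operatorname{Var}g)^{1/2},$$

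which gives (1).

(b) Let $(x,x')\sim\mu\otimes\mu'$, and write $\operatorname{Var}G=\operatorname{Var}\mathsf E[G\mid x]+\mathsf E\operatorname{Var}(G\mid x)$. By independence, $\mathsf E[g_a\mid x]$ depends only on the variables of $x$ that lie in $B_a$. Apply (4) for $\mu$ to the first term and (4) for $\mu'$ to the second. Adding gives $c(\mu\otimes\mu')\le\max\{c(\mu),c(\mu')\}$. Functions of one component give the reverse inequality. Finally, pinnings of a product are products of pinnings.

(c) This is the usual passage from Lipschitz contraction to variance contraction; compare Caputo and Salez (2024). Fix a pinning and a packing. Let $Tg=\sum_a\alpha_a\mathsf E[g\mid x_{B_a}]$ under the pinned distribution, and let $\operatorname{Lip}$ denote the Hamming Lipschitz constant on its support. The couplings give

$$|Tg(x)-Tg(y)|\le b\operatorname{Lip}(g)\sum_a\alpha_a\,d_H(x_{B_a},y_{B_a})\le b\operatorname{Lip}(g)\,d_H(x,y).$$

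Every eigenfunction of mean zero is nonconstant, so its eigenvalue is at most $b$. The operator $T$ is self-adjoint, and for $g$ of mean zero, $\langle g,Tg\rangle$ is the left side of (1). Thus (1) holds with $c=b$. ∎

The next lemma uses (1) to bound how much freezing reveals. Its conclusion then yields (4), which is equivalent to (1). This circle is what produces a bound independent of arity.

**Lemma 2.** *Let $\nu'(x)\propto\nu(x)\prod_jv_j(x_{S_j})$, where the weight $\prod_jv_j$ is $\kappa$-local. Draw $x\sim\nu'$. Given $x$, form $A$ by including each $j$ independently with probability $1-1/v_j(x_{S_j})$. Put $Y=(A,x_{V(A)})$. Then:*

*(i) Given $Y$, the law of $x$ is $\nu$ pinned to $x_{V(A)}$.*

*(ii) For every $g$, $\ \mathsf E\operatorname{Var}(g\mid Y)\ge(1-\kappa\,c(\nu'))\operatorname{Var}_{\nu'}(g)$.*

**Proof.** The joint probability of $(x,A)$ is proportional to

$$\nu(x)\prod_{j\in A}\big(v_j(x_{S_j})-1\big).$$

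The product is determined by $Y$. This proves (i).

For (ii), we may assume $\kappa>0$. Let $e^{s_j}$ be the given bound on $v_j$. Generate $A$ in two stages. First, independently of $x$, form $J$ by including each $j$ independently with probability $q_j=1-e^{-s_j}$. Then keep each $j\in J$ with probability $(1-1/v_j(x_{S_j}))/q_j$, using independent uniform random numbers $\xi$.

The second stage reads only $x_{V(J)}$. So $Y$ is a function of $(J,\xi,x_{V(J)})$, and $(J,\xi)$ is independent of $x$. Therefore

$$\operatorname{Var}\mathsf E[g\mid Y]\le\operatorname{Var}\mathsf E[g\mid J,\xi,x_{V(J)}]=\sum_B\Pr[V(J)=B]\,\operatorname{Var}\mathsf E[g\mid x_B].$$

For every $i$ we have $\Pr[i\in V(J)]\le\sum_{j:\,i\in S_j}s_j\le\kappa$. Hence the numbers $\Pr[V(J)=B]/\kappa$ form a packing. By (1), the right side is at most $\kappa\,c(\nu')\operatorname{Var}g$. The law of total variance gives (ii). ∎

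**Proof of Theorem 1.** Take $\nu,\nu'$ as in Lemma 2, with $\kappa<1/n$. The lemma also applies to $\nu^\tau$ and $\nu'^\tau$ for any feasible $\tau$. Under $\nu'^\tau$, any $G=\sum_a\alpha_ag_a$ as in (4) satisfies

$$\begin{aligned}(1-\kappa C(\nu'))\operatorname{Var}G&\le\mathsf E\operatorname{Var}(G\mid Y)\\&\le C(\nu)\sum_a\alpha_a\,\mathsf E\operatorname{Var}(g_a\mid Y)\\&\le C(\nu)\sum_a\alpha_a\operatorname{Var}g_a .\end{aligned}$$

The middle step is (4) for the pinning of $\nu$ given by part (i). By Lemma 1(a),

$$C(\nu')\,(1-\kappa C(\nu'))\le C(\nu).$$

This also holds when $C(\nu')=1$, because $C(\nu)\ge1$. Taking reciprocals and using $C(\nu')\le n$,

$$\theta(\nu)\le\theta(\nu')+\frac{\kappa}{1-\kappa C(\nu')}\le\theta(\nu')+\frac{\kappa}{1-\kappa n}.$$

Apply this to consecutive members of $\mu_0,\mu_{1/N},\dots,\mu_1$, with $\kappa=K/N$. Summing and letting $N\to\infty$ gives $\theta(\mu_0)\le\theta(\mu_1)+K$.

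For the reverse inequality, observe that $\mu_0$ is obtained from $\mu_1$ by the $K$-local weight $\prod_j(e^{r_j}/w_j)$. ∎

## B Analysis of FreezeGen and FreezeMC

**Lemma 3.** *Draw $x\sim\mu_1$, form $A$ as in FreezeGen, and put $Y=(A,x_{V(A)})$. Then, for every $g$,*
$$\mathsf E\operatorname{Var}(g\mid Y)\ge\lambda\operatorname{Var}_{\mu_1}(g).$$

**Proof.** Fix an integer $N>Kn$. Given $x$, draw independent sets $A_1,\dots,A_N$, each containing each $j$ independently with probability $1-w_j(x_{S_j})^{-1/N}$. Their union has the law of $A$, so we identify the two.

Let $Y_k$ consist of $A_1,\dots,A_k$ and the values of $x$ on $V(A_1\cup\dots\cup A_k)$. By induction and Lemma 2(i), the law of $x$ given $Y_k$ is $\mu_{1-k/N}$ pinned to those values. Applying Lemma 2(ii) to this conditional law and averaging gives

$$\mathsf E\operatorname{Var}(g\mid Y_{k+1})\ge\Big(1-\frac{K}{N\,\theta(\mu_{1-k/N})}\Big)\,\mathsf E\operatorname{Var}(g\mid Y_k).$$

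The law of $x$ given $Y_N$ equals its law given $Y$. Multiply these inequalities for $k=0,\dots,N-1$. As $N\to\infty$, the product of the coefficients tends to (2). ∎

**Proof of Theorem 2.** By Lemma 2(i), an iteration draws $Y$ given $x$ and then redraws $x$ given $Y$. Its operator $Pg=\mathsf E[\,\mathsf E[g\mid Y]\mid x]$ is self-adjoint on $L^2(\mu_1)$. For $g$ of mean zero, Lemma 3 gives

$$0\le\langle g,Pg\rangle=\operatorname{Var}\mathsf E[g\mid Y]\le(1-\lambda)\operatorname{Var}g .$$

Let $h_T$ be the density of the output with respect to $\mu_1$. Since $h_0\le\rho$, we have $\|h_0-1\|_2^2\le\rho$. Hence $\|h_T-1\|_2\le\sqrt\rho\,e^{-\lambda T}$, which proves (a).

In case (b), $\mu_1(y)\ge2^{-n}/\rho$. Therefore

$$|h_T(y)-1|\le\rho\,2^{n/2}e^{-\lambda T}\le\varepsilon/2 .\qquad∎$$

**Proof of Theorem 3.** A telescoping product gives

$$w(R_F)=|R_F|\prod_{k=0}^{L-1}\mathsf E_{\mu_{k/L}}\big[w^{1/L}\big],\qquad 1\le w^{1/L}\le e .$$

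The sampling error shifts each mean by at most $\varepsilon/(16L)$. By Hoeffding's inequality, with probability at least $1-\delta/2$ every $U_k$ is within a further $\varepsilon/(16L)$ of its own mean. Then $\prod_kU_k$ is between $1-\varepsilon/8$ and $e^{\varepsilon/8}$ times the true product. Together with the guarantee for $U$, this gives the stated accuracy.

For the $tK$-local weight $w^t$, the quantity (2) equals $\exp(-K\int_0^tds/\theta(\mu_s))$, which is at least $\lambda$. The running time follows from Theorem 2(a) and $L\le Kn+1$. ∎

## C Analysis of the Threshold

We first turn a small margin into a system with competing phases. For a distribution $\nu$ on a finite set, write $\nu(\varphi)$ for the mean of $\varphi$. Write $D(\cdot\|\cdot)$ for relative entropy.

**Lemma 4.** *Let $F\in\mathcal F$ have at least two witnesses and carry a $K_0$-local weight with distribution $\mu_1$. Let $K_1>\beta\,\theta(\mu_1)$. Then there are:*

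- *a $K_0$-local instance over $\mathcal F$, called the gadget, with witness set $\Omega$ and weighted distribution $\mu$;*
- *an involution $\omega\mapsto\bar\omega$ of $\Omega$ that preserves $\mu$;*
- *a continuous function $H$ on the distributions over $\Omega$, invariant under the involution,*

*with the following properties.*

*(i) For every large $N$, there is a $K_1$-local weight on $N$ disjoint gadgets, with $\mathrm{poly}(N)$ factors of bounded arity, that equals $\exp(NH(\hat\nu)+O(1))$. Here $\hat\nu$ is the empirical distribution of the $N$ gadget states. This weight is invariant under permuting the gadgets and under applying the involution to all of them.*

*(ii) No maximizer of $\Psi(\nu)=H(\nu)-D(\nu\|\mu)$ is invariant under the involution.*

**Proof.** *The gadget.* Since $\mu_1$ is not a point mass, the single block $[n]$ shows that $c(\mu_1)\ge1$. Thus $C(\mu_1)=\max_\tau c(\mu_1^\tau)$. Choose a pinning $\mu_1^\tau$, a packing and a nonconstant function $g$ such that

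$$c_0:=\frac{\sum_a\alpha_a\operatorname{Var}\mathsf E[g\mid x_{B_a}]}{\operatorname{Var}g}>\frac{\beta}{K_1}.$$

The gadget consists of two disjoint copies of the pinned instance. Its states are pairs $\omega=(x,x')$, and $\bar\omega=(x',x)$. Replace each block by the union of its two copies. The result is again a packing. Put

$$G=\frac{g(x)-g(x')}{\sqrt{2\operatorname{Var}g}},\qquad g_a=\mathsf E_\mu[G\mid\omega_{B_a}],\qquad\sigma_a^2=\operatorname{Var}_\mu g_a .$$

The functions $G$ and $g_a$ change sign under the involution. Moreover,

$$\mathsf E_\mu G^2=1,\qquad\mathsf E_\mu[Gg_a]=\sigma_a^2,\qquad\sum_a\alpha_a\sigma_a^2=c_0 .$$

Discard the blocks with $\sigma_a=0$.

*The new factors.* For an integer $M$ to be fixed below, let

$$u_a(\omega_1,\dots,\omega_M)=\mathbf 1\Big[\ \Big|\sum_{l=1}^Mg_a(\omega_l)\Big|>\sigma_a\sqrt M\ \Big].$$

For each $a$ and each set $I$ of $M$ gadgets, add the factor

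$$\exp\Big(K_1\alpha_a\,u_a(\omega_I)\Big/\tbinom{N-1}{M-1}\Big),$$

whose scope is the union of the copies of $B_a$ in $I$. Each gadget lies in $\binom{N-1}{M-1}$ sets $I$, so the packing condition makes this weight $K_1$-local.

Drawing $M$ gadgets with replacement instead of without changes a probability by at most $M^2/N$. Since $\binom NM/\binom{N-1}{M-1}=N/M$, property (i) holds with

$$H(\nu)=\frac{K_1}{M}\sum_a\alpha_a\,\mathsf E_{\nu^{\otimes M}}[u_a].$$

*Choosing $M$.* Let $p(s)=\Pr[|\xi+s|>1]$ for a standard normal $\xi$. This function is even, and $p''(0)=2/\sqrt{2\pi e}=1/\beta$. Hence

$$p(s)=p(0)+\frac{s^2}{2\beta}+O(s^4).$$

Put $h_0=K_1p(0)\sum_a\alpha_a$. We compare invariant and non-invariant distributions as $M\to\infty$.

Let $\nu_M$ maximize $\Psi$ among the invariant distributions. Since $\Psi(\nu_M)\ge\Psi(\mu)\ge0$ and $H=O(1/M)$, we have $\nu_M\to\mu$. Under $\nu_M$, each $g_a$ has mean exactly zero and variance tending to $\sigma_a^2$. The central limit theorem for bounded triangular arrays gives $MH(\nu_M)\to h_0$. Therefore

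$$\limsup_{M\to\infty}M\Psi(\nu_M)\le h_0 .$$

Now fix $\eta>0$ and let $\nu'_M=(1+\eta G/\sqrt M)\,\mu$, which is a distribution for large $M$. Then $M\,D(\nu'_M\|\mu)\to\eta^2/2$. Under $\nu'_M$, each $g_a$ has mean $\eta\sigma_a^2/\sqrt M$ and variance tending to $\sigma_a^2$. The same limit theorem gives

$$\lim_{M\to\infty}M\Psi(\nu'_M)=K_1\sum_a\alpha_a\,p(\eta\sigma_a)-\frac{\eta^2}{2}=h_0+\Big(\frac{K_1c_0}{\beta}-1\Big)\frac{\eta^2}{2}+O(\eta^4).$$

For small $\eta$ this exceeds $h_0$. Any sufficiently large fixed $M$ therefore gives (ii). ∎

Call the system of $N$ gadgets, with both the old and the new factors, a *switch of size $N$*. It is a $(K_0+K_1)$-local instance over $\mathcal F$.

There are at most $(N+1)^{|\Omega|}$ possible empirical distributions. By Stirling's formula, the assignments with $\hat\nu=\nu$ have total weight

$$W_0^N\exp\big(N\Psi(\nu)+O(\log N)\big),\tag{5}$$

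uniformly in $\nu$, where $W_0$ is the weighted count of one gadget. Since $\Psi$ is continuous, the distance from $\hat\nu$ to the set $\mathcal M$ of maximizers of $\Psi$ tends to zero in probability.

Put $\varphi_\omega=\mathbf 1_\omega-\mathbf 1_{\bar\omega}$. The set $\mathcal M$ is compact and contains no invariant distribution. So there is $\gamma>0$ such that every $\nu\in\mathcal M$ has $\nu(\varphi_\omega)\ge2\gamma$ for some $\omega$. By a union bound and symmetry, for every large $N$ some $\varphi=\varphi_\omega$ satisfies

$$\Pr[\hat\nu(\varphi)\ge\gamma]=\Pr[\hat\nu(\varphi)\le-\gamma]\ge p_0:=\frac1{2|\Omega|}.\tag{6}$$

**Proof of Theorem 4.** Let $K\ge0$ and $K_1>\beta\,\theta_{\mathcal F}(K)$. Choose a $K$-local instance with $\beta\,\theta(\mu_1)<K_1$. We may take it to have at least two witnesses, because a point mass has the largest possible margin. Build its switches.

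In (4), take the $N$ gadgets as disjoint blocks of weight $1$, each with the function $\varphi$. The sum $N\hat\nu(\varphi)$ has mean zero, and by (6) its variance is at least $p_0\gamma^2N^2$. The individual variances sum to at most $N$. So the margin of the switch is $O(1/N)$, and $\theta_{\mathcal F}(K+K_1)=0$. This proves $K^*\le K+\beta\,\theta_{\mathcal F}(K)$.

For the other inequality, let $0<\kappa<\theta_{\mathcal F}(K)$. A $(K+\kappa)$-local weight splits as $w^tw^{1-t}$, with $t=K/(K+\kappa)$. The first part is $K$-local and the second is $\kappa$-local. Theorem 1 gives $\theta_{\mathcal F}(K+\kappa)\ge\theta_{\mathcal F}(K)-\kappa>0$, so $K^*\ge K+\kappa$. If $\theta_{\mathcal F}(K)=0$, the inequality is just the assumption $K\le K^*$. ∎

**Proof of Theorem 5(a).** The weight $w^t$ is $tK$-local, so Theorem 4 gives $\theta(\mu_t)\ge(K^*-tK)/\beta$. Substituting in (2),

$$\lambda\ge\exp\Big(-\beta\int_0^1\frac{K\,dt}{K^*-tK}\Big)=(1-K/K^*)^\beta.\qquad∎$$

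**Proof of Theorem 5(b).** Write $K=K_0+K_1+K_2$, with $K_0>K^*$ and $K_1,K_2>0$. Since $\theta_{\mathcal F}(K_0)=0$, Lemma 4 provides $(K_0+K_1)$-local switches. Fix an integer $s$ with $e^{-s\gamma^2/2}\le1/8$. For a large integer $k$, let

$$\ell=\Big\lceil\frac{2}{K_2}\big(k\ln(1/p_0)+\ln5\big)\Big\rceil .$$

*The instances.* Take $k$ disjoint switches of size $N=\ell s$, and divide each into $\ell$ cells of $s$ gadgets. For $1\le j\le\ell$, define $v_j\in\{\pm1\}^k$ as follows. Its $u$th coordinate is the sign of the sum of $\varphi$ over cell $j$ of switch $u$, with ties counted as $+1$.

For a secret $z\in\{\pm1\}^k$, add the $\ell$ factors

$$\exp\big(K_2\,\mathbf 1[\langle v_j,z\rangle\ge k/2]\big).$$

Their scopes are disjoint, so the instance is $K$-local. It has $\Theta(k^2)$ variables and polynomially many factors. The *null instance* has the same scopes and declared bounds, but these $\ell$ factors are identically $1$.

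*The counts differ.* In the null instance the switches are independent. By (6), the event $E$ that $z_u\hat\nu_u(\varphi)\ge\gamma$ for every $u$ has probability at least $p_0^k$.

Given the empirical distributions, each cell is a sample without replacement from its switch. Conditioned on $E$, Hoeffding's inequality therefore shows that each coordinate of $v_j$ differs from that of $z$ with probability at most $1/8$. By Markov's inequality, $\langle v_j,z\rangle\ge k/2$ with probability at least $1/2$. By Jensen's inequality, the weighted count with secret $z$ is at least

$$p_0^k\,e^{K_2\ell/2}\ge5$$

times the null count.

*Queries rarely reveal the difference.* Choose $z$ uniformly. A fixed query to one of the added factors determines one vector $v$. Its answer differs from the null answer with probability

$$\Pr_z[\langle v,z\rangle\ge k/2]\le e^{-k/8}.$$

Fix the random choices of an algorithm that makes at most $q$ queries, and follow its run on the null instance. Its run with secret $z$ is identical, except with probability at most $qe^{-k/8}$. No answer is within a factor $2$ of both counts. Success probability $2/3$ on every instance thus requires $qe^{-k/8}\ge1/3$. Taking $k=\Theta(\sqrt n)$ completes the proof. ∎

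**Proof of Theorem 5(c).** We may assume $K>0$. Put $d=\sqrt{Kn}$, and write $w=w'w''$, where $w'$ is the product of the factors of arity at most $d$. Tabulate $w'$ with at most $m2^d$ queries. The other factors satisfy

$$\sum_{j:\,|S_j|>d}r_j\le\frac1d\sum_jr_j|S_j|\le\frac{Kn}{d}=d,$$

so $1\le w''\le e^d$.

Let $Q=\lceil10/\varepsilon\rceil$. Consider the pairs $(x,y)$ with $x\in R_F$ and $y$ an integer such that $1\le y\le Qw'(x)$. The sum of $w''(x)/Q$ over these pairs lies between $(1-1/Q)\,w(R_F)$ and $w(R_F)$.

The pairs can be verified from the tables. With the NP-oracle we can therefore approximate their number and sample them uniformly. By the Chernoff bound, $O(e^d\varepsilon^{-2}\log(2/\delta))$ samples estimate the mean of $w''$ to relative error $\varepsilon/10$. Multiplying the two estimates and dividing by $Q$ gives the result. ∎

**Proof of Corollary 1.** Given $Y$, the variables are independent. Lemma 3 and the Efron–Stein inequality give

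$$\lambda\operatorname{Var}g\le\mathsf E\operatorname{Var}(g\mid Y)\le\sum_i\mathsf E\operatorname{Var}(g\mid Y,x_{[n]\setminus i})\le\sum_i\mathsf E\operatorname{Var}(g\mid x_{[n]\setminus i}).$$

The last sum is $n$ times the Dirichlet form of Glauber dynamics. Theorem 5(a) now gives the gap.

Every assignment has probability at least $2^{-n}e^{-Kn}$. For fixed $K$, the chain therefore mixes in $O(n(n+\log(1/\varepsilon)))$ steps. Each step uses two evaluations of $w$. The same bound holds for every pinning, so the reduction from counting to sampling (Jerrum, Valiant and Vazirani 1986) gives an FPRAS. ∎

## D Analysis of White-Box Weights

We use the following result of Berman and Karpinski (1999). For some constant $\varepsilon_0>0$, it is NP-hard to approximate the maximum cut size of a cubic graph on $k$ vertices within additive error $\varepsilon_0k$.

**Proof of Theorem 6.** Choose $K_0,K_1,K_2$ and the switches as in the proof of Theorem 5(b). Let $\Psi^*=\max\Psi$. Choose $\varphi=\varphi_\omega$ such that

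$$t_*:=\max_{\nu\in\mathcal M}\nu(\varphi)>0 .$$

By symmetry, $|\nu(\varphi)|\le t_*$ on $\mathcal M$, and both $t_*$ and $-t_*$ are attained there.

Fix a small $\eta>0$. By compactness, there is $b>0$ such that $\Psi(\nu)\le\Psi^*-b$ whenever $|\nu(\varphi)|\ge t_*+\eta$. Fix $\zeta>0$ with $6\zeta<\min\{b,K_2\}$.

Let a cubic graph with $k$ vertices and edge set $E$ be given. Place a switch of size $N$ at each vertex. For each edge $uv$, each gadget state $\omega$ at $u$ and each gadget state $\omega'$ at $v$, add the factor

$$\exp\big(\zeta\,(1-\varphi(\omega)\varphi(\omega'))/N\big).$$

Each variable lies in $3N$ such factors, each with values in $[1,e^{2\zeta/N}]$. So the instance is $K$-local.

Let $W$ be its weighted count. Sum (5) over all $k$-tuples of empirical distributions, including the new factors. By uniform continuity of $\Psi$,

$$\Big|\frac{\ln W}{N}-k\ln W_0-\mathrm{OPT}\Big|\le e_Nk,$$

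where $e_N\to0$ does not depend on the graph, and

$$\mathrm{OPT}=\max_{\nu_1,\dots,\nu_k}\Big[\sum_u\Psi(\nu_u)+\zeta\sum_{uv\in E}\big(1-\nu_u(\varphi)\nu_v(\varphi)\big)\Big].$$

At an optimum, $|\nu_u(\varphi)|<t_*+\eta$ for every $u$. Otherwise, replacing $\nu_u$ by a member of $\mathcal M$ would gain at least $b$ and lose at most $6\zeta$.

Let $\Delta$ be twice the maximum cut size minus $|E|$, so that $0\le\Delta\le3k/2$. The multilinear function $-\sum_{uv\in E}y_uy_v$ has maximum $t^2\Delta$ on $[-t,t]^k$. Hence

$$t_*^2\,\Delta\ \le\ \frac{\mathrm{OPT}-k\Psi^*}{\zeta}-|E|\ \le\ (t_*+\eta)^2\Delta .$$

Fix $N$ with $e_N\le\eta\zeta$. The instance now has $\Theta(k)$ variables and factors, with bounded arities and bounded variable degrees. Its factors take values in a fixed finite set. Round these values down to rationals that are at least $1$, finely enough that $\ln W$ changes by at most $\eta\zeta Nk$. The instance remains $K$-local.

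An approximation of $W$ within a factor $\exp(\eta\zeta Nk)$ then determines $\Delta$ to within $O(\eta k/t_*^2)$, with an absolute implied constant. Only fixed rational approximations of $W_0$, $\Psi^*$ and $t_*$ are needed for this. The number $t_*$ does not depend on $\eta$, so for small $\eta$ the error is below $\varepsilon_0k$. Since $n=\Theta(k)$, the theorem follows. ∎
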